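# Exact Static Seat Allocation Is PSPACE-Complete as Soon as Two Product Types Share a Resource

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a single flight leg, the static seat-allocation model is solved by one protection level per fare class. With two flights and flexible products, these numbers become monotone switching curves. We ask whether the curves still have a short description when demands are sums of independent groups and numbers are written in binary. First, we show that deciding an exactly optimal booking limit on two flights is PSPACE-complete. This holds even if fares never decrease over time, every group appears with probability 1/2, and only one group is flexible. Optimal policies can be represented by circuits of polynomial size if and only if PSPACE ⊆ P/poly. Second, we classify all product structures with purely substitutable or purely complementary resources, for fares that do not depend on the assignment. If the resource sets of the product types are pairwise disjoint, protection levels are optimal and the problem is Turing equivalent to #P. In every other case, including two-cabin upgrading and a two-leg network, it is PSPACE-complete and the same criterion for short policies applies.

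## 1. Introduction and literature review

Airlines often control the sale of seats by protection levels. In the static single-leg model, the demands for the fare classes arrive one after another, and a class is served until the remaining capacity falls to its protection level. Such a policy is exactly optimal (Brumelle and McGill, 1993; Robinson, 1995; Lautenbacher and Stidham, 1999). It consists of one integer per class, however large the capacity is.

Much of the revenue management literature seeks comparable controls for several resources. The smallest examples are two flights linked by a flexible product (Gallego and Phillips, 2004), capacity classes linked by upgrades (Shumsky and Zhang, 2009), and legs linked by connecting traffic (Morton, 2006). For two flights and single requests, Chen *et al.* (2010) proved that monotone switching curves are optimal.

Our starting point is the work of Sayah and Irnich (2013), who extended this result to the static model. They showed that its value function is multimodular, and they solved it in time $\mathcal O(fC^3)$ for $f$ fare classes and capacity $C$. This bound is pseudo-polynomial, and each switching curve is a table with up to $C+1$ entries. It remained open whether multimodularity allows these tables to be replaced by something as short as protection levels.

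The hardness results known to us do not answer this question. Online stochastic matching is PSPACE-hard, even to approximate (Papadimitriou *et al.*, 2024; Braverman *et al.*, 2025), but these reductions use an unbounded number of resources. Dyer and Stougie (2006) proved PSPACE-hardness for multistage stochastic programs whose distributions depend on earlier decisions. For exogenous demand, #P-hardness is known for two-stage programs (Dyer and Stougie, 2006; Hanasusanto *et al.*, 2016; Buchheim, 2026) and for single-item inventory control (Halman *et al.*, 2009). It reflects the cost of evaluating an expectation and is compatible with short optimal policies. Halman and Nannicini (2019) obtained lower bounds for two-dimensional convex dynamic programs whose cost functions are given by an oracle.

This paper makes two contributions. Firstly, we show that a switching curve of the two-flight model can encode any polynomial-space computation (Theorem 1). Hence the booking decision is PSPACE-complete, and short optimal policies exist only if PSPACE ⊆ P/poly. With $n+1$ fare levels, the decision is already hard for level $n$ of the counting hierarchy (Theorem 2). Secondly, we show that the same holds whenever two distinct sets of substitutable resources, or two distinct itineraries, share a resource. All remaining structures are collections of single-leg problems (Theorem 3). These results concern exact optimization with binary-coded data, so they are consistent with the pseudo-polynomial algorithm.

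The value function is concave, so the reduction cannot confront the airline with a choice between separated local optima. Instead, we make the value function nearly quadratic. A switching curve then follows a straight line through exponentially many states at which the airline is almost indifferent, and each of these states acts as a threshold gate. Rationing on one flight writes the outputs of all these gates into the marginal seat values of the other flight, where they serve as the next inputs.

Section 2 states the model. Section 3 provides the structural tools, and Section 4 constructs the two-flight instances and determines their optimal booking limits. Section 5 contains the complexity results, and Section 6 concludes.

## 2. Unifying problem formulation

A *product structure* consists of $m$ resources and distinct nonempty sets $\mathcal I_1,\dots,\mathcal I_K\subseteq\{1,\dots,m\}$, one for each product type. In a *substitution structure*, an accepted customer of type $k$ is immediately assigned to one resource in $\mathcal I_k$. In a *network structure*, the customer uses one unit of every resource in $\mathcal I_k$.

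An instance specifies capacities $c\in\mathbb Z^m_{\ge0}$ and booking periods $t=\tau,\dots,1$. Period $t$ has one product type $k(t)$, one fare $r_t\ge0$, and a list of *groups*. Each group has an integer size and appears with a given probability, independently of all other groups. The demand $D_t$ is the total size of the groups that appear. The airline observes $D_t$ and may accept any part of it. The fare does not depend on the resource assigned. All data are rational and written in binary.

Let $V_t(y)$ be the optimal expected revenue with $t$ periods and seat inventory $y$ remaining. For a substitution structure, $V_0=0$ and

$$V_t(y)=\mathbb E\max\big\{r_t\|u\|+V_{t-1}(y-u):\ u\in\mathbb Z^m,\ 0\le u\le y,\ \|u\|\le D_t,\ u_i=0\text{ for }i\notin\mathcal I_{k(t)}\big\},\tag{1}$$

where $\|\cdot\|$ is the 1-norm. The recursion for networks is analogous.

The *two-flight model* is the substitution structure with the specific types $\{1\}$, $\{2\}$ and the flexible type $\{1,2\}$. It is the static model RMFP-s of Sayah and Irnich (2013), written in terms of remaining seats. We call an instance *low-before-high* if its fares never decrease over time.

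**Definition 1.** *The problem* BOOKING *asks, for an instance, a realized demand in the first period, and an integer $u$, whether some optimal decision accepts at least $u$ of these requests.*

**Definition 2.** *A class of instances has* compact optimal policies *if each instance has an optimal policy that is computed from the booking history by a Boolean circuit of size polynomial in the length of the instance.*

Definition 2 allows unlimited time for finding the circuit. It covers protection levels, as well as any other rule that has a description of polynomial length and can be evaluated in polynomial time.

The levels of the counting hierarchy are $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{n+1}\mathrm P=\mathrm{PP}^{\mathrm C_n\mathrm P}$. Recall that $\mathrm P^{\#\mathrm P}\subseteq \mathrm C_2\mathrm P\subseteq\mathrm C_3\mathrm P\subseteq\dots\subseteq\mathrm{PSPACE}$.

We write $\partial h(z)=h(z+1)-h(z)$ and $\partial_iV(y)=V(y+e_i)-V(y)$. The bracket $[\cdot]$ is 1 if the enclosed statement holds and 0 otherwise. The symbol $\doteq$ denotes equality up to an additive constant that does not depend on the state.

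## 3. Structural requirements

We need concavity of the value function, a suitable hard problem, and a one-dimensional recursion that evaluates this problem.

### 3.1. Concavity of the two-flight model

Componentwise concavity is part of Lemma 8 of Sayah and Irnich (2013). We use the following form, which is a planar case of standard facts in discrete convex analysis (Murota, 2003).

**Lemma 1.** *In the two-flight model, $V_t$ agrees at integer states with the concave value function of the model in which fractional acceptance and assignment are allowed.*

*Proof.* See the Appendix. □

### 3.2. Counting towers

**Definition 3.** *A* tower *of height $n$ consists of weight vectors $\omega_1,\dots,\omega_n\in\mathbb Z_{\ge0}^\nu$ and thresholds $\theta_1,\dots,\theta_n\in\{1,\dots,2^\nu\}$. For $a\in\mathbb Z$, it defines*

$$\varphi_0(a)=[a=0],\qquad J_k(a)=\sum_{\xi\in\{\pm1\}^\nu}\varphi_{k-1}(a+\omega_k^\top\xi),\qquad \varphi_k(a)=[J_k(a)<\theta_k].$$

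*The tower is* simple *if all thresholds equal 1.*

Simple towers are a form of quantified subset sum, which is known to be PSPACE-complete (Travers, 2006; Fearnley and Jurdziński, 2015). We need a version with counting and with free inputs.

**Lemma 2.** *Let $\mathcal L\in\mathrm{PSPACE}$ be a language over $\{\pm1\}$. Given a length $\lambda$, one can compute, in time polynomial in $\lambda$, a simple tower of some height $n$, a vector $\omega_{n+1}\in\mathbb Z_{\ge0}^\lambda$, and an integer $a^*$ such that*

$$x\in\mathcal L\iff\varphi_n(a^*+\omega_{n+1}^\top x)=0\qquad\text{for all }x\in\{\pm1\}^\lambda .$$

*If $\mathcal L\in\mathrm C_n\mathrm P$ for a fixed $n\ge1$, the same holds with a tower of height $n$ that need not be simple.*

*Proof.* See the Appendix. □

### 3.3. A recursion that evaluates a tower

Fix a tower. If it is simple, let $\eta=2$ and $\pi_k=1/2$ for $k\ge1$. Otherwise, let $\eta=2^{\nu+2}$ and $\pi_k=2^{-(\nu+2)k}$. Later, $\pi_k$ will be the probability that a large group fails to appear. In both cases, put

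$$\pi_0=1,\qquad\varepsilon_0=\eta/2,\qquad\varepsilon_k=(1-\pi_k)\min\{\pi_{k-1},\,2^{-\nu-1}\varepsilon_{k-1}\}.$$

For every $k=1,\dots,n$, we have

$$\theta_k=1\quad\text{or}\quad\pi_{k-1}\le2^{-\nu-1}\varepsilon_{k-1}.\tag{2}$$

Indeed, for a tower that is not simple, the inequality holds for $k=1$. If it holds for $k$, then $\varepsilon_k\ge\pi_{k-1}/2=2^{\nu+1}\pi_k$.

Let $\chi_k=\eta+1$ for even $k$ and $\chi_k=1$ for odd $k$. Put $\kappa_k=\chi_k(\pi_k+(1-\pi_k)\pi_{k-1})$. Choose integers $\sigma_0>0,\sigma_1,\dots,\sigma_{n+1}$ with

$$\sigma_1=-(\eta+1)\sigma_0,\qquad\pi_k\sigma_{k+1}=-\kappa_k\sigma_k-(1-\pi_k)\pi_{k-1}\sigma_{k-1}.\tag{3}$$

They are obtained by starting from $\sigma_0=1$ and clearing denominators.

Let $z_0,\dots,z_n$ be integers, to be fixed in Section 4. Define $\alpha_0=-(\eta+1)z_0$, $\beta_0=0$, and

$$\begin{aligned}\rho_k&=\pi_{k-1}z_k-\alpha_{k-1}+2^{-\nu}\varepsilon_{k-1}(\theta_k-\tfrac12),\\ \alpha_k&=-\kappa_kz_k+(1-\pi_k)(\beta_{k-1}-\pi_{k-1}z_{k-1}),\\ \beta_k&=-(1-\pi_k)\rho_k .\end{aligned}\tag{4}$$

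With $\xi$ uniform on $\{\pm1\}^\nu$ and $\binom z2=z(z-1)/2$, define the following functions on $\mathbb Z$:

$$\begin{aligned}h_0(z)&=-(\eta+1)\tbinom z2-\varepsilon_0[z>z_0],\\ \bar h_k(z)&=\mathbb E\,h_{k-1}(z+\sigma_{k-1}\omega_k^\top\xi),\\ G_k(w)&=\max_{z\in\mathbb Z}\{\bar h_k(z)+\rho_kz-\pi_{k-1}zw\},\\ h_k(w)&=-\kappa_k\tbinom w2+(1-\pi_k)\big(G_k(w)+\beta_{k-1}w\big).\end{aligned}\tag{5}$$

Let $\zeta_k(w)$ be the smallest maximizer in the definition of $G_k(w)$. It will become a switching curve.

**Lemma 3.** *For $k=1,\dots,n$, the maximum in (5) is attained, and the following statements hold:*

(i) *$0\le\zeta_k(w)-\zeta_k(w+1)\le1$ for all $w\in\mathbb Z$.*

(ii) *For all $a\in\mathbb Z$, the maximizer at $w=z_k+\sigma_ka$ is unique and equals $z_{k-1}+\sigma_{k-1}a+\varphi_k(a)$.*

*Proof.* Put $B_k(a)=\alpha_k+\pi_k\sigma_{k+1}a$. Along with the lemma, we prove by induction that, for all integers $z$ and $a$,

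$$\partial h_k(z)-\partial h_k(z+1)\ge\pi_k,\tag{6}$$

$$\partial h_k(z_k+\sigma_ka)=B_k(a)-\varepsilon_k\varphi_k(a),\tag{7}$$

$$\partial h_k(z_k+\sigma_ka-1)\ge B_k(a)+\min\{\chi_k,2\}\pi_k,\qquad\partial h_k(z_k+\sigma_ka+1)\le B_k(a)-\varepsilon_k-\pi_k.\tag{8}$$

For $k=0$, these follow from $\partial h_0(z)=-(\eta+1)z-\frac\eta2[z=z_0]$ and $\eta\ge2$.

Assume that they hold for $k-1$, and abbreviate $\pi=\pi_{k-1}$ and $\varepsilon=\varepsilon_{k-1}$. The forward difference in $z$ of the objective in (5) is

$$T(z,w)=\partial\bar h_k(z)+\rho_k-\pi w.$$

By (6), it decreases by at least $\pi$ when $z$ increases by one. Thus the maximum exists, and $\zeta_k(w)=\min\{z:T(z,w)\le0\}$. Part (i) follows from $T(z,w+1)\le T(z,w)\le T(z-1,w+1)$. Inserting the maximizer for $w$ into the problem for $w+1$, and conversely, gives

$$-\pi\zeta_k(w)\le\partial G_k(w)\le-\pi\zeta_k(w+1).\tag{9}$$

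*Part (ii).* Fix $a$ and let

$$z^\circ=z_{k-1}+\sigma_{k-1}a,\qquad w^\circ=z_k+\sigma_ka,\qquad\gamma=2^{-\nu}\varepsilon(\theta_k-\tfrac12)\in(0,\varepsilon).$$

By (4), $B_{k-1}(a)+\rho_k-\pi w^\circ=\gamma$. We average (7) and (8) over the arguments $a+\omega_k^\top\xi$. Since $B_{k-1}$ is affine and $\mathbb E\xi=0$, this yields

$$T(z^\circ,w^\circ)=2^{-\nu}\varepsilon\big(\theta_k-\tfrac12-J_k(a)\big)=:T^\circ,$$

$$T(z^\circ-1,w^\circ)>\min\{\chi_{k-1},2\}\,\pi,\qquad T(z^\circ+1,w^\circ)<-\pi.$$

Consequently,

$$\text{all maximizers lie in }\{z^\circ,z^\circ+1\}\quad\text{whenever }\ w^\circ-1\le w\le w^\circ+\min\{\chi_{k-1},2\}.\tag{10}$$

The number $T^\circ$ is nonzero, and it is positive exactly if $\varphi_k(a)=1$. This proves (ii).

*Equation (7).* By (10),

$$\partial G_k(w^\circ)=-\pi z^\circ+(T^\circ-\pi)^+-(T^\circ)^+=-\pi z^\circ-\min\{(T^\circ)^+,\pi\}.$$

If $T^\circ>0$, then $T^\circ\ge2^{-\nu-1}\varepsilon$, with equality when $\theta_k=1$. By (2), the last minimum therefore equals $\min\{\pi,2^{-\nu-1}\varepsilon\}\varphi_k(a)$. Equations (3) and (4) give

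$$B_k(a)=-\kappa_kw^\circ+(1-\pi_k)(\beta_{k-1}-\pi z^\circ).$$

As $\partial h_k(w)=-\kappa_kw+(1-\pi_k)(\partial G_k(w)+\beta_{k-1})$, we obtain (7).

*Inequalities (8).* By (9) and (10), $\partial G_k(w^\circ-1)\ge-\pi(z^\circ+1)$. Hence

$$\partial h_k(w^\circ-1)\ge B_k(a)+\kappa_k-(1-\pi_k)\pi\ge B_k(a)+\chi_k\pi_k.$$

If $k$ is odd, (10) gives $\zeta_k(w^\circ+2)\ge z^\circ$. If $k$ is even, (10) and (i) give $\zeta_k(w^\circ+2)\ge z^\circ-1$, and $\chi_k\ge2$. In both cases, (9) implies $\partial G_k(w^\circ+1)\le-\pi z^\circ+(\chi_k-1)\pi$. Hence

$$\partial h_k(w^\circ+1)\le B_k(a)-\chi_k\pi_k-(1-\pi_k)\pi\le B_k(a)-\pi_k-\varepsilon_k.$$

*Inequality (6).* Since $\kappa_k-(1-\pi_k)\pi\ge\pi_k$, it suffices to show that $\partial G_k(w+1)-\partial G_k(w)\le\pi$. Let $z=\zeta_k(w)$. If $\zeta_k(w+2)\ge z-1$, this follows from (9). Otherwise, $\zeta_k(w+2)=z-2$ by (i). Using the candidate $z-1$ for $w+1$, we then obtain

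$$G_k(w)+G_k(w+2)-2G_k(w+1)\le\bar h_k(z)+\bar h_k(z-2)-2\bar h_k(z-1)+2\pi\le\pi .$$

This completes the induction. □

## 4. Optimal booking limits that evaluate a tower

We now realize recursion (5) in the two-flight model. Throughout this section, a tower, a vector $\omega_{n+1}$, and an integer $a^*$ are given.

### 4.1. The instance

Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. For $k=0,\dots,n$, define

$$S=\sum_{j=1}^{n+1}|\sigma_{j-1}|\,\|\omega_j\|,\qquad M_k=|\sigma_na^*|+(n+1-k)(S+2),\qquad z_k=(n+1-k)M_0 .$$

This fixes the numbers in (4). We then choose, in this order:

- the least integer $L\ge z_0+M_0$ with $L\ge|\rho_k|$ for all $k$;
- the least power of two $N\ge2(n+3)L$;
- for $k=1,\dots,n$, the size $d_k=L$ if $k$ is odd and $d_k=3\eta N/\pi_k$ if $k$ is even;
- the least power of two $\Gamma\ge64N+4\sum_kd_k$.

To define the fares, put

$$H=\begin{pmatrix}\eta+1&1\\1&1\end{pmatrix},\qquad A_2=\frac{\Gamma+15N-1}{2}+z_0,\qquad A_1=A_2+\eta\Big(\frac{3N}2+z_0\Big),$$

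$$\ell^1=(A_1,A_2)^\top,\qquad\ell^{k+1}=\ell^k-\pi_kd_kHe_{i(k)},\qquad R_0=\frac{(\eta+2)\Gamma}{2},\qquad R_k=\ell^k_{i(k)}-\rho_k .$$

The requests arrive in the order

$$\text{block }n+1,\ \ \text{gate }n,\ \ \text{block }n,\ \ \dots,\ \ \text{gate }1,\ \ \text{block }1,\ \ \text{final phase}.$$

*Block $k$* is a period of specific requests for flight $i(k)$ at fare $R_{k-1}$. For each entry $\omega_{kj}$ of $\omega_k$, it has a group of size $2|\sigma_{k-1}|\omega_{kj}$ that appears with probability $1/2$.

*Gate $k$* is a period of specific requests for flight $i(k)$ at fare $R_k$. It has one group of size $d_k$ that appears with probability $1-\pi_k$.

The *final phase* consists of three periods at fare $R_0$:

1. Flight 1 is requested by groups of sizes $1,2,4,\dots,N/2$, of sizes $N-1$, $N+1$, $2N$, and of sizes $8N,16N,\dots,\Gamma/2$. Each appears with probability $1/2$.
2. Flight 2 is requested by groups of sizes $1,2,4,\dots,4N$. Each appears with probability $1/2$.
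3. One flexible group of size $\Gamma$ appears with probability $p=2/(\eta+2)$.

At any point between periods up to the start of the final phase, let $b_i$ be the total size of the gate groups still to come on flight $i$. Let $\delta_i$ be half the total size of the block groups still to come on flight $i$. We describe the inventory $y$ by the vector $s$ defined by

$$y=y^*+b+\delta+s,\qquad y^*=(\Gamma-5N-1-z_0,\ \Gamma/2)^\top .\tag{11}$$

The capacities are chosen so that, initially, $s_{i(n)}=z_n$ and $s_{i(n+1)}=z_n+\sigma_na^*$.

We call $s$ *admissible* if $s\ge\delta$ and $s+b+\delta\le(N/2,\Gamma/4)^\top$. Every $s\in[S,L]^2$ is admissible at every such point, and the initial state lies in this square. At an admissible state, all remaining block and gate requests fit on their flights.

Every successor of an admissible state is admissible. Indeed, $s-\delta=y-y^*-b-2\delta$ never decreases, and $s+b+\delta=y-y^*$ never increases.

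**Lemma 4.** *The fares satisfy $0<R_n<\dots<R_1<R_0$. Moreover, $R_{k-1}>\ell^k_{i(k)}$ for $k=1,\dots,n+1$.*

*Proof.* Both $z_0$ and the total size of the odd gates are at most $N/2$. Therefore $\eta N\le\ell^k_1-\ell^k_2\le2\eta N$ for all $k$. For odd $k$, it follows that $\ell_2^{k+1}\le\ell^k_2\le\ell^k_1-\eta N$. For even $k$, we have $\ell_1^{k+1}=\ell_1^k-3\eta N\le\ell^k_2-\eta N$. Also, $A_1\le\Gamma/2+8N+2\eta N\le R_0-N$.

Thus the sequence $R_0,\ell^1_{i(1)},\dots,\ell^{n+1}_{i(n+1)}$ decreases by at least $N$ in each step. Since $|\rho_k|\le L<N/2$, the ordering of the fares and the second claim follow. Finally, $R_n\ge A_2-\sum_kd_k-L>0$. □

### 4.2. Handling the final phase

Let $W_0(s)$ be the value function at the start of the final phase, and let

$$q(s)=-(\eta+1)\tbinom{s_1}2-\tbinom{s_2}2-s_1s_2,\qquad\text{so that}\quad\partial_iq(s)=-(Hs)_i .$$

The next lemma shows that $W_0$ is quadratic apart from a single step.

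**Lemma 5.** *On admissible states, $W_0(s)\doteq(\ell^1)^\top s+q(s)-\varepsilon_0[s_1>z_0]$.*

*Proof.* Let $U_1$ and $U_2$ be the two specific demands, and let $y=y^*+s$. All fares are equal and the flexible group comes last. Accepting customers while seats remain therefore maximizes revenue in every scenario. Since $U_2\le y_2\le\Gamma$,

$$W_0=R_0\big(\mathbb EU_2+(1-p)\,\mathbb E\min\{y_1,U_1\}+p\,\mathbb E\min\{y_1+y_2-U_2,\ U_1+\Gamma\}\big).$$

Using $R_0p=\Gamma$ and $R_0(1-p)=\eta\Gamma/2$, we find

$$\partial_2W_0=\Gamma\Pr(U_1+U_2>y_1+y_2-\Gamma),\qquad\partial_1W_0=\partial_2W_0+\tfrac{\eta\Gamma}2\Pr(U_1>y_1).\tag{12}$$

Let $U$ be the part of $U_1$ due to the groups of size at most $2N$. It is the sum of a uniform variable on $\{0,\dots,N-1\}$ and a uniform entry of the list

$$0,\ \ N-1,\ \ N+1,\ \ 2N,\ \ 2N,\ \ 3N-1,\ \ 3N+1,\ \ 4N .$$

Hence $U<5N$, $\mathbb EU=(5N-1)/2$, and $\Pr(U\ge3N)=(3N-1)/(8N)$. For $2N+1\le j\le4N-2$, the number $8N\Pr(U=j)$ equals 2, except that it is 3 at $j=3N-1$ and 1 at $j=3N$. Consequently,

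$$\Pr(U>3N-1+v)=\frac{3N-2v-[v=0]}{8N}\qquad\text{for }|v|\le N/2 .$$

The variable $U_1-U$ is uniform on $\{0,8N,\dots,\Gamma-8N\}$, and $y_1=(\Gamma-8N)+3N-1+(s_1-z_0)$. Only the largest value of $U_1-U$ allows $U_1>y_1$, so

$$\Gamma\Pr(U_1>y_1)=3N-2(s_1-z_0)-[s_1=z_0].$$

Next, $U_1+U_2-U$ is uniform on $\{0,\dots,\Gamma-1\}$ and independent of $U$. The number $j=y_1+y_2-\Gamma$ lies between $5N$ and $\Gamma-1$. Therefore

$$\Gamma\Pr(U_1+U_2>j)=\Gamma-1-j+\mathbb EU=A_2-s_1-s_2 .$$

Substitution into (12) gives $\partial_2W_0=A_2-(Hs)_2$ and $\partial_1W_0=A_1-(Hs)_1-\varepsilon_0[s_1=z_0]$. □

### 4.3. Handling blocks and gates

Let $W_k(s)$ be the value function just before gate $k$, and let $\bar W_k(s)$ be the value function just before block $k$. We remove the linear and quadratic parts by setting

$$F_k=W_k-(\ell^{k+1})^\top s,\qquad\bar F_k=\bar W_k-(\ell^k)^\top s,\qquad g_k=F_k-q,\qquad\bar g_k=\bar F_k-q .$$

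**Lemma 6.** *At admissible states, it is uniquely optimal to accept all requests of a block. The functions $g_k$ and $\bar g_k$ are nonincreasing in both coordinates on these states. With $i=i(k)$, they satisfy*

$$\bar g_k(s)\doteq\mathbb E\,g_{k-1}\big(s+(\sigma_{k-1}\omega_k^\top\xi)e_i\big),\tag{13}$$

$$g_k(s)\doteq\pi_k\bar g_k(s+d_ke_i)+(1-\pi_k)\max_{0\le v\le d_k}\big\{\rho_kv+q(s+ve_i)-q(s)+\bar g_k(s+ve_i)\big\}.\tag{14}$$

*Proof.* By Lemma 5, $g_0\doteq-\varepsilon_0[s_1>z_0]$ is nonincreasing. Suppose that $g_{k-1}$ is nonincreasing. Since $s\ge0$, Lemma 4 gives $\partial_iW_{k-1}\le\ell_i^k<R_{k-1}$ between admissible states. Hence block $k$ is accepted in full.

By (11), each group of the block then changes $s_i$ by $\pm\sigma_{k-1}\omega_{kj}$, with a uniform sign. Averaging a quadratic function over a shift of mean zero changes it only by a constant. This proves (13), and $\bar g_k$ is nonincreasing.

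If $d_k-v$ requests of gate $k$ are accepted, the next state is $s+ve_i$. Therefore

$$W_k(s)=\pi_k\bar W_k(s+d_ke_i)+(1-\pi_k)\max_{0\le v\le d_k}\{R_k(d_k-v)+\bar W_k(s+ve_i)\}.$$

Equation (14) follows from $\ell^k_i-R_k=\rho_k$, from $q(s+d_ke_i)\doteq q(s)-d_k(Hs)_i$, and from the definition of $\ell^{k+1}$. As $H$ has nonnegative entries, $q(s+ve_i)-q(s)$ is nonincreasing in $s$ for each $v\ge0$. So $g_k$ is nonincreasing. □

If a gate group fails to appear, enough seats are left to make further rationing at the gates unnecessary. This scenario contributes a pure quadratic, which restores the coupling between the two flights.

**Lemma 7.** *The term $\bar g_k(s+d_ke_{i(k)})$ in (14) is constant on the admissible states with $s_1+S\le z_0$.*

*Proof.* Suppose that gate $k$ does not appear. From then on, one coordinate of $s-\delta$ is at least $d_k\ge L$. Both coordinates of $Hs$ are thus at least $L$, which is at least every $\rho_j$. Since $\bar g_j$ is nonincreasing, $v=0$ attains the maximum in (14) at every later gate $j$. Repeated use of (13) and (14) gives

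$$\bar g_k(s+d_ke_{i(k)})\doteq-\varepsilon_0\Pr(s_1+Y+Y'>z_0).$$

Here $Y$ is the total size of the absent groups among the odd gates $j\le k$, given that gate $k$ is absent. The variable $Y'$ is the total shift caused by the remaining blocks on flight 1, so $|Y'|\le\delta_1\le\min\{S,s_1\}$.

If $Y=0$, the event fails because $s_1+S\le z_0$. Otherwise, $Y\ge L>z_0$ and the event occurs. Its probability is therefore independent of $s$. □

We can now identify the value function with recursion (5) on the boxes

$$\mathcal B_k=\{s:\ |s_{i(k+1)}-z_k|\le M_k,\ \ S\le s_{i(k)}\le z_k\}\subseteq[S,L]^2 .$$

**Lemma 8.** *Let $0\le k\le n$, and write $z=s_{i(k)}$ and $w=s_{i(k+1)}$. On $\mathcal B_k$,*

$$F_k(s)\doteq h_k(w)-\pi_k\Big(zw+\chi_{k+1}\tbinom z2\Big)+\beta_kz.\tag{15}$$

*For $k\ge1$, the maximum in (14) is attained at $v=\zeta_k(w)-z$. This maximizer is unique if $w=z_k+\sigma_ka$ for an integer $a$.*

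*Proof.* For $k=0$, this is Lemma 5. Let $k\ge1$ and assume the statement for $k-1$, in which the two coordinates have opposite roles. Equation (13) also holds with $F$ in place of $g$. Since $M_{k-1}-S=M_k+2$, it yields

$$\bar F_k(s)\doteq\bar h_k(z)-\pi_{k-1}\Big(zw+\chi_k\tbinom w2\Big)+\beta_{k-1}w\qquad\text{for }|z-z_{k-1}|\le M_k+2,\ \ S\le w\le z_{k-1}.\tag{16}$$

Now take $s\in\mathcal B_k$. Then $S\le w\le z_{k-1}$. Lemma 3(ii) with $a=0$ and Lemma 3(i) give $|\zeta_k(w)-z_{k-1}|\le M_k+1$. Thus $\zeta_k(w)$ and its two neighbours lie in the range of (16). They can also be reached from $z$, because

$$z\le z_k=z_{k-1}-M_0\le\zeta_k(w)-1\qquad\text{and}\qquad\zeta_k(w)+1\le z_0+M_0\le d_k .$$

By (16), $v=\zeta_k(w)-z$ is a local maximizer of $\rho_kv+\bar F_k(s+ve_{i(k)})$. By Lemma 1, this function is concave in $v$, so the maximizer is global. In the case of Lemma 3(ii), the local maximum is strict and hence unique.

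On $\mathcal B_k$, we have $s_1+S\le z_1+M_1+S\le z_0$, so Lemma 7 applies. Equation (14) becomes

$$F_k(s)\doteq\pi_kq(s)+(1-\pi_k)\Big(G_k(w)-\rho_kz-\pi_{k-1}\chi_k\tbinom w2+\beta_{k-1}w\Big).$$

Inserting $q(s)=-\chi_k\binom w2-zw-\chi_{k+1}\binom z2$ gives (15). □

The following theorem summarizes the construction.

**Theorem 1.** *Given a tower of height $n$, a vector $\omega_{n+1}\in\mathbb Z^\lambda_{\ge0}$, and an integer $a^*$, the above instance can be computed in polynomial time. It is low-before-high, has $n+1$ fare levels, and has one flexible group. If the tower is simple, all groups appear with probability $1/2$.*

*For $x\in\{\pm1\}^\lambda$, let $a=a^*+\omega_{n+1}^\top x$. With positive probability, the demand in the first period is $|\sigma_n|\,\|\omega_{n+1}\|-\sigma_n\omega_{n+1}^\top x$ and gate $n$ appears. In this event, every optimal policy accepts all of the first demand and then exactly*

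$$d_n-M_0-\sigma_{n-1}a-\varphi_n(a)\tag{17}$$

*requests of gate $n$.*

*Proof.* Recursions (3) and (4) are linear, have $n$ steps, and have dyadic coefficients of polynomial length. All numbers of the instance therefore have polynomial length and can be computed in polynomial time. The final phase has $\mathcal O(\log\Gamma)$ groups. The order of the fares was shown in Lemma 4.

By Lemma 6, block $n+1$ is accepted in full. The resulting state has $s_{i(n)}=z_n$ and $s_{i(n+1)}=z_n+\sigma_na$, and it lies in $\mathcal B_n$. By Lemmata 3 and 8, the unique optimal number of rejected requests is

$$v=z_{n-1}+\sigma_{n-1}a+\varphi_n(a)-z_n=M_0+\sigma_{n-1}a+\varphi_n(a).\qquad\square$$

*Remark 1.* Block 1 may be merged with the first period of the final phase, because accepting at fare $R_0$ is optimal in every scenario. Each combination of type and fare then occurs in at most one period, as in RMFP-s. Alternatively, all blocks and the final phase may be split into periods with one group each, since the proofs of Lemmata 5 and 6 apply group by group. Every demand distribution then has at most two values. The PSPACE-hardness below thus also holds for explicitly listed distributions if fares may repeat.

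## 5. Computational complexity

We begin with upper bounds that hold for all structures.

**Lemma 9.** *For every product structure, optimal values and decisions can be computed in polynomial space, and* BOOKING *is in* PSPACE. *For a fixed number $\tau$ of periods,* BOOKING *is in $\mathrm C_{2\tau}\mathrm P$.*

*Proof.* Multiplying by the product of all denominators in the input makes every value $V_t(y)$ a nonnegative integer of polynomial length. A depth-first evaluation of the Bellman equations, which enumerates group outcomes and decisions, uses polynomial space.

Suppose that $V_{t-1}$ can be evaluated in polynomial time with a $\mathrm C_j\mathrm P$ oracle. The maximum over decisions can then be found by binary search with an oracle in $\mathrm{NP}^{\mathrm C_j\mathrm P}\subseteq\mathrm C_{j+1}\mathrm P$. After scaling, the expectation is a #P function relative to that oracle. Hence $V_t$ can be evaluated with a $\mathrm C_{j+2}\mathrm P$ oracle. BOOKING compares two maxima that involve $V_{\tau-1}$, so it lies in $\mathrm P^{\mathrm C_{2\tau-1}\mathrm P}\subseteq\mathrm C_{2\tau}\mathrm P$. □

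**Theorem 2.** *For low-before-high instances of the two-flight model with one flexible group and binary-coded data, the following statements hold:*

(i) BOOKING *is* PSPACE*-complete, and computing the optimal expected revenue is* PSPACE*-hard under Turing reductions.*

(ii) *Compact optimal policies exist if and only if* PSPACE ⊆ P/poly.

(iii) *For every fixed $n\ge1$,* BOOKING *is $\mathrm C_n\mathrm P$-hard with $n+1$ fare levels and $2n+2$ periods.*

*Statements (i) and (ii) remain true if all groups appear with probability $1/2$.*

*Proof.* Let $\mathcal L$ be in PSPACE or in $\mathrm C_n\mathrm P$, and let $x$ be an input. Apply Lemma 2, absorb $\omega_{n+1}^\top x$ into $a^*$, and omit block $n+1$. Gate $n$ is then the first period. By (17), it is optimal to accept at least $u=d_n-M_0-\sigma_{n-1}a^*$ of its $d_n$ requests exactly if $x\in\mathcal L$. After the merger in Remark 1, there are $2n+2$ periods. Together with Lemma 9, this proves (iii) and the first claim of (i).

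The optimal number of accepted requests is $u$ or $u-1$. We can determine which from the optimal revenues of the two residual instances. This proves the second claim of (i).

For (ii), let $\mathcal L\in\mathrm{PSPACE}$ and fix a length $\lambda$. Lemma 2 and Theorem 1 give a single instance of size polynomial in $\lambda$. Suppose that one of its optimal policies is computed by a circuit of polynomial size. Given $x\in\{\pm1\}^\lambda$, we supply this circuit with the history described in Theorem 1 and read off $\varphi_n(a)$ from (17). This decides whether $x\in\mathcal L$, so $\mathcal L\in\mathrm{P/poly}$.

Conversely, by Lemma 9, each bit of the lexicographically first optimal decision is computable in polynomial space. If PSPACE ⊆ P/poly, these bits have circuits of polynomial size. □

The hard instances use only two effective capacity constraints. This leads to a classification of all product structures.

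**Theorem 3.** *Fix a substitution structure or a network structure, with instances as defined in Section 2.*

(i) *Suppose that the sets $\mathcal I_1,\dots,\mathcal I_K$ are pairwise disjoint. Then an optimal policy is described by one protection level per period, and* BOOKING *is equivalent to* #P *under polynomial-time Turing reductions.*

(ii) *Suppose that two of the sets intersect. Then* BOOKING *is* PSPACE*-complete, and compact optimal policies exist if and only if* PSPACE ⊆ P/poly. *Both statements hold even for low-before-high instances in which all groups appear with probability $1/2$. With general probabilities and $2n+2$ periods,* BOOKING *is $\mathrm C_n\mathrm P$-hard for every fixed $n\ge1$.*

*Proof.* (i) Each type forms a separate single-leg problem. Its capacity is the sum of the capacities in its resource set for a substitution structure, and their minimum for a network structure. The single-leg value function is concave, by Lemma 1 with $c_2=0$. Hence each period has an optimal protection level, which can be found by binary search on the marginal values of the subsequent periods.

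Suppose that the protection levels of all subsequent periods are known. The revenue earned from any state is then a polynomial-time function of the group outcomes, so its expectation can be computed with a #P oracle. Working backwards, we obtain all protection levels and decide BOOKING in $\mathrm P^{\#\mathrm P}$.

For the converse, we use the standard counting argument (cf. Halman *et al.*, 2009). Let one request at fare $r$ precede a demand $D$ at fare 1 on a leg of capacity $c\ge1$. Accepting the request is optimal exactly if $r\ge\Pr(D\ge c)$. Binary search on $r$, for the capacities $c$ and $c+1$, thus determines $\Pr(D=c)$. For groups of probability $1/2$, this counts the solutions of a subset-sum equation. That problem is #P-hard by the solution-preserving encoding in the proof of Lemma 2.

(ii) Consider an instance of Section 4. Let $X$ be the number of accepted specific requests for flight 1, and let $X'$ be the number of all other accepted requests. By (11), the total specific demand for flight 2 never exceeds $c_2$. Moreover, the flexible group arrives last. A sequence of acceptance decisions is therefore feasible exactly if

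$$X\le c_1\qquad\text{and}\qquad X+X'\le c_1+c_2 .\tag{18}$$

We reproduce these constraints with any two distinct intersecting sets $\mathcal I$ and $\mathcal I'$. The requests counted by $X$ get type $\mathcal I$, and all others get type $\mathcal I'$.

In a substitution structure, name the sets so that $\mathcal I'\setminus\mathcal I\ne\emptyset$. Give capacity $c_1$ to one resource in $\mathcal I\cap\mathcal I'$, capacity $c_2$ to one in $\mathcal I'\setminus\mathcal I$, and capacity zero to all others. Then (18) is necessary. It is also sufficient with online assignment. If type $\mathcal I'$ uses the second resource until it is full, the load on the first is $X+(X'-c_2)^+\le c_1$.

In a network structure, name the sets so that $\mathcal I\setminus\mathcal I'\ne\emptyset$. Give capacity $c_1+c_2$ to one resource in $\mathcal I\cap\mathcal I'$ and capacity $c_1$ to one in $\mathcal I\setminus\mathcal I'$. Give all others a capacity larger than the total demand. The effective constraints are again (18).

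In both cases, the feasible acceptance policies and their revenues are those of the two-flight instance. Hence (17) holds for every optimal policy, and the proof of Theorem 2 applies. □

Part (ii) includes the upgrading model with resource sets $\{1\}$ and $\{1,2\}$. It also includes the two-leg network with one local and one connecting itinerary.

*Remark 2.* By Lemma 1, computing the optimal two-flight revenue remains PSPACE-hard when seats are divisible. The hardness does, however, require high precision. Suppose that an instance has $G$ groups, largest capacity $C\ge1$, and largest fare $r_{\max}$. For $\epsilon>0$, round all capacities and group sizes down to multiples of $\Delta=\lceil\epsilon C/(G+2)\rceil$. Removing one seat or one customer loses at most $r_{\max}$, so the optimal revenue falls by at most $\epsilon Cr_{\max}$. By Lemma 1, the rounded instance can be solved exactly in units of $\Delta$ seats. This takes time polynomial in the input length and $1/\epsilon$.

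## 6. Conclusions

Static and dynamic two-flight models have the same monotone structure, but their complexity differs. The dynamic model lists its periods and has at most one request in each. Its capacities can be truncated at the number of periods, so it is solvable in polynomial time. The static model with binary-coded data is PSPACE-complete, even though its value function is multimodular and has only two arguments.

We have also determined how far short exact controls extend beyond the single leg. Unless PSPACE ⊆ P/poly, a substitution or network structure has compact optimal policies precisely if it decomposes into single-leg problems. One resource shared by two product types is enough to lose them.

Our instances have large capacities and multimodal demand distributions. It remains open whether the classification persists for unimodal demands, for example demands that are uniform on intervals.

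## Appendix

### A. Proofs

**Proof of Lemma 1.** Call a nonempty set a *cell* if it is defined by integer lower and upper bounds on $y_1$, $y_2$, and $y_1+y_2$. The cells are exactly the convex polygons with integer vertices whose edges are parallel to $e_1$, $e_2$, or $e_1-e_2$, including points and segments. They are therefore closed under nonempty intersection, Minkowski addition, negation, and integer translation.

Let $\mathcal K$ be the class of concave polyhedral functions $F$, defined on a cell, such that $P_F(\mu)=\arg\max_y\{F(y)-\mu^\top y\}$ is a cell for every $\mu\in\mathbb R^2$. This class contains all linear functions on cells and is closed under positive scaling.

Let $F,F'\in\mathcal K$. If their domains intersect, the sum rule for supergradients of polyhedral functions gives $P_{F+F'}(\mu)=P_F(\mu')\cap P_{F'}(\mu-\mu')$ for some $\mu'$. Thus $F+F'\in\mathcal K$.

The convolution $(F\square F')(y)=\max_{y'}\{F(y')+F'(y-y')\}$ has the maximizer sets $P_F(\mu)+P_{F'}(\mu)$, so it also lies in $\mathcal K$. Let $y$ be an integer point of its domain, and let $\mu$ be a supergradient at $y$. Then $P_F(\mu)\cap(y-P_{F'}(\mu))$ is a cell and hence contains an integer point. The maximum in the convolution is attained at that point.

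For a realized demand, the fractional version of (1) convolves $V_{t-1}$ with a linear function on a cell of decisions. It then restricts the result to $[0,c_1]\times[0,c_2]$, which amounts to adding the zero function on that box. The expectation is a positive combination of such functions. By induction, the fractional value function belongs to $\mathcal K$ and has an integer optimal decision at each integer state. It therefore agrees with $V_t$ at these states. □

**Proof of Lemma 2.** We use two standard normal forms. In each, membership of $x$ in $\mathcal L$ is expressed as

$$Q_n\xi_n\cdots Q_1\xi_1:\ \psi_0(x,\xi_1,\dots,\xi_n)=1,$$

where the $\xi_k$ are blocks of Boolean variables and the circuit $\psi_0$ can be computed in time polynomial in $\lambda$. For PSPACE, the quantifiers alternate between $\exists$ and $\forall$ (Stockmeyer and Meyer, 1973). By adding dummy blocks, we may take $Q_1=\exists$ and $n$ odd. For $\mathrm C_n\mathrm P$, there are $n$ majority quantifiers (Wagner, 1986; Torán, 1991). This class is closed under complement, and for even $n$ we start from the complement of $\mathcal L$.

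Let block $k$ have length $\nu_k$. In both normal forms, $Q_k$ means "for at least $t_k$ assignments", where $1\le t_k\le2^{\nu_k}$. Let $\psi_k$ be the predicate obtained after applying $Q_1,\dots,Q_k$. Put $\theta_k=t_k$ for odd $k$ and $\theta_k=2^{\nu_k}-t_k+1$ for even $k$. Starting from $\psi_0$, the successive tests "true for fewer than $\theta_k$ assignments" produce $1-\psi_k$ for odd $k$ and $\psi_k$ for even $k$. The final result is thus zero exactly if $x\in\mathcal L$. For alternating quantifiers, all $\theta_k$ equal 1.

It remains to replace $\psi_0$ by one linear equation. Write the circuit with NAND gates over $\{0,1\}$. For a gate with inputs $v,v'$, introduce binary variables $o,o'$ and the equation

$$v+v'+2o+o'=3 .$$

For each value of the inputs, this equation has exactly one solution, and $o$ is the output of the gate. Add an equation requiring the output of the circuit to be 1. Place all new variables in block 1, which leaves the number of satisfying assignments of that block unchanged.

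Every left-hand side lies between 0 and 5. Multiplying the equations by distinct powers of 6 and adding them therefore gives one equivalent equation with nonnegative coefficients. Replacing each binary variable by $(1+\xi)/2$ with $\xi\in\{\pm1\}$ and doubling brings it into the form

$$a^*+\omega_{n+1}^\top x+\sum_{k=1}^n\omega_k^\top\xi_k=0 .$$

Finally, pad the blocks to a common length $\nu$ with variables of weight zero. When $j$ variables are added to block $k$, replace $\theta_k$ by $2^j(\theta_k-1)+1$. This preserves all tests, and a threshold equal to 1 remains 1. □
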